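\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\pre}[1]{{}^\bullet #1}
\newcommand{\post}[1]{#1^\bullet}
\newcommand{\GF}{\mathsf{GF}\,}
\newcommand{\FG}{\mathsf{FG}\,}
\newcommand{\cA}{\mathsf{A}}
\newcommand{\cB}{\mathsf{B}}
\newcommand{\cC}{\mathsf{C}}
\title{Finite Controllers for Two-Player Asynchronous Games on Petri Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\begin{document}
\maketitle

\begin{abstract}
A strategy on the unfolding of a Petri net sees which events have occurred,
but not the order of concurrent ones. We ask when a winning strategy of this
kind can be finite-state. We consider one user with full observability,
playing against an environment on a contact-free elementary net system, with
a goal that depends only on the run.
If the user may attach to each of its moves a tag from a finite set of its
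choice, we prove that the problem is decidable for every such net and every
$\omega$-regular goal on runs. For Boolean conditions on the transitions that
recur and the places that stay marked, it is EXPTIME-complete, and
exponentially many tags and states suffice.
Without tags the problem is undecidable, even on distributed nets where the
user is known to win both on the unfolding and, with finite memory, on
interleavings.
\end{abstract}

\section{Introduction}
Adobbati, Bernardinello and Pomello~\cite{ABP21} study a game on Petri nets
in which a strategy is a function of the current cut of the unfolding. For
memoryless strategies and a fragment of ATL, they reduce it to a game on a
concurrent game structure. Many goals need memory, however, and an arbitrary
function of the cut is an infinite object. To build a controller one needs a
finite-state strategy.

In sequential games with $\omega$-regular goals, the B\"uchi--Landweber
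theorem provides one~\cite{BL69}. The memory it constructs records the order
of events, so it is in general not a function of the cut. The obstacle is
real: finite memory on cuts cannot always tell whether an independent
component has stood still or has gone round a cycle.

We solve the resulting synthesis problem for one user, whose transitions may
be concurrent with each other, and for goals that depend only on the run. The
answer depends on whether the user can leave a record of what it has seen. We
call \emph{finite controller} a finite-state strategy on cuts that may attach
a tag to each transition it fires. The finite set of tags is part of the
solution. Such a controller amounts to a finite net in which the environment
updates the memory locally and only the user's transitions read the global
state. For contact-free elementary net systems we prove the following.
\begin{enumerate}
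\item The existence of a winning finite controller is decidable for all
$\omega$-regular goals on runs, with no restriction on the architecture of
the net (Theorem~\ref{th:regular}). It is EXPTIME-complete for \emph{limit
goals}, which are Boolean combinations of ``$t$ occurs infinitely often'' and
``$p$ is eventually always marked'' (Theorem~\ref{th:main}).
\item For limit goals, if the environment has no cycle of its own, a finite
controller exists whenever the user can win at all (Corollary~\ref{cor:bl}).
With such cycles this can fail (Example~\ref{ex:two}).
\item Without tags, the existence of a winning finite-state strategy on cuts
is undecidable, already for limit goals on distributed nets whose environment
has no cycle of its own (Theorem~\ref{th:undec}).
\end{enumerate}
The main step is to determine exactly what finite memory must miss. After
running a cycle for long enough, the environment can repeat it unnoticed for
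as long as the cycle is not disturbed. We show that this is its only
advantage: a single finite summary of the cut, which depends on the net
alone, is as good as any other.

Section~\ref{s:nets} fixes the notation on nets, and Sect.~\ref{s:game}
defines the game and the classes of strategies. Section~\ref{s:red} reduces
controller synthesis to a finite game and proves the positive results.
Section~\ref{s:undec} treats strategies without tags. Earlier work and the
limits of the results are discussed in Sect.~\ref{s:last}.

\section{Petri nets}\label{s:nets}
An \emph{elementary net system} $\Sigma=(P,T,F,m_0)$ has finite sets $P$ of
places and $T$ of transitions, a flow relation $F$, and an initial marking
$m_0\subseteq P$. Each transition $t$ has a non-empty pre-set $\pre t$ and a
non-empty post-set $\post t$, which we may assume disjoint. It is enabled at
$m$ if $\pre t\subseteq m$ and $\post t\cap m=\emptyset$, and firing it gives
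$(m\setminus\pre t)\cup\post t$. All systems are \emph{contact-free}: at a
reachable marking $m$, the condition $\pre t\subseteq m$ suffices to enable
$t$. We put $n=|T|$.

The transitions are partitioned into the set $T_u$ of the \emph{user} and the
set $T_e$ of the \emph{environment}. The system is \emph{distributed} if no
place is in the pre-sets of transitions of both kinds. Our positive results
do not need this property.

For $A\subseteq T$ let $P(A)=\bigcup_{t\in A}(\pre t\cup\post t)$. Two sets
$A,A'$ are \emph{independent} if $P(A)\cap P(A')=\emptyset$, and the same
word applies to single transitions. The terms \emph{connected} and
\emph{component} refer to the graph on $T$ that joins dependent transitions;
connected sets are non-empty. The \emph{boundary} $\partial A$ consists of
the transitions outside $A$ that are dependent on some member of $A$. For a
connected set $\Gamma$,
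\begin{equation}\label{eq:conn}
\Gamma\cap\partial A=\emptyset
\quad\Longleftrightarrow\quad
\Gamma\subseteq A\ \text{ or $\Gamma$ is independent of $A$.}
\end{equation}
A family of non-empty subsets of $T$ is \emph{laminar} if any two members are
nested or independent. Such a family has at most $2n$ members.

A word over $A$ tests and changes only the places in $P(A)$. We write
$m\sim_A m'$ if $m\cap P(A)$ and $m'\cap P(A)$ can be reached from each other
by words over $A$.

Two finite words are \emph{equivalent} if one is obtained from the other by
exchanging adjacent independent transitions. The classes of finite firing
sequences correspond to the cuts of the unfolding reached by finitely many
events~\cite{NRT90}. The \emph{causal order} on the occurrences in a sequence
is the transitive closure of ``earlier and dependent''. It is the same in
equivalent sequences.

A property holds at \emph{late} points of a sequence if it holds from some
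point on. For a finite sequence this refers to its end. The \emph{limit} of a
firing sequence is the pair $(R,L)$, where $R$ is the set of \emph{recurrent}
transitions, those occurring infinitely often, and $L$ is the set of places
contained in all late markings. Every place of $P(R)$ is emptied infinitely
often. Hence, for every late marking $m$, the limit equals
\[
\lambda(R,m)=(R,\;m\setminus P(R)).
\]

\section{Finite strategies for the game on the unfolding}\label{s:game}
\begin{definition}
A \emph{history strategy} $f$ maps each finite firing sequence to a set of
user transitions enabled after it, which it \emph{offers}. It is a \emph{cut
strategy} if it takes the same value on equivalent sequences. It is
\emph{finite-state} if it is computed by a finite deterministic automaton
with output.
\end{definition}
The cut strategies are the strategies of~\cite{ABP21}.

\begin{definition}\label{def:play}
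A finite or infinite firing sequence is a \emph{play consistent with $f$} if:
\begin{enumerate}
\item[(i)] each user transition in it is offered at the prefix that precedes it;
\item[(ii)] no transition of the environment is enabled at all late markings;
\item[(iii)] if the user moves only finitely often, then it is not the case
that $f$ offers something at all late prefixes.
\end{enumerate}
\end{definition}
In~\cite{ABP21} a play is a run together with an increasing sequence of cuts.
That sequence can be refined to single events while preserving (i) and (iii),
so nothing is lost for goals that depend only on the run. There, a finite
play must also end in a deadlock. We count every other finite play as lost,
so that the user cannot win by refusing to move.

A \emph{limit goal} is a Boolean formula over atoms $\GF t$ and $\FG p$,
which are true of a limit $(R,L)$ when $t\in R$ and $p\in L$, respectively. A
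strategy is \emph{winning} if every consistent play satisfies the goal and,
if finite, ends in a deadlock.

Call a pair $(R,L)$ \emph{bad} if both of the following hold:
\begin{itemize}
\item no $t\in T_e$ has $\pre t\subseteq L$;
\item the goal is false of $(R,L)$, or $R=\emptyset$ and some $t\in T_u$ has
$\pre t\subseteq L$.
\end{itemize}
The first condition is (ii). So $f$ is winning if, and only if, no firing
sequence satisfying (i) and (iii) has a bad limit.

\begin{definition}
For $K\geq1$, let $\Sigma^K$ be obtained by replacing each $t\in T_u$ with
copies $(t,\kappa)$, $0\leq\kappa<K$, having the pre-set and post-set of $t$.
We call $\kappa$ a \emph{tag}. Goals and limits are evaluated after erasing
the tags. A \emph{finite controller} for $\Sigma$ is a finite-state cut
strategy on $\Sigma^K$, for some $K$.
\end{definition}

\begin{lemma}\label{lem:comm}
Every finite-state cut strategy is computed by a finite complete
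deterministic automaton such that $\xi\cdot tt'=\xi\cdot t't$ for all states
$\xi$ and independent $t,t'$, and such that the state $\xi$ reached by a
firing sequence determines its marking $m(\xi)$.
\end{lemma}
\begin{proof}
Map each firing sequence to its marking and its offer, and every other word
to $\bot$. This map is finite-state and constant on equivalence classes. Its
minimal automaton has the required properties.
\qed\end{proof}

\begin{example}\label{ex:one}
Take two disjoint components with one token each. From its initial place, the
environment repeatedly chooses between two cycles $aa'$ and $bb'$. The user
likewise chooses between $xx'$ and $yy'$. The goal is
$\GF a\leftrightarrow\GF x$.

A finite-state history strategy wins by choosing $x$ exactly when $a$ has
occurred since its previous choice. A cut strategy wins by choosing $x$
exactly when $x$ has occurred fewer times than $a$. We shall see that no
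finite controller wins.
\end{example}

\section{Reduction of controller synthesis to a finite game}\label{s:red}
We fix a system $\Sigma$ and a limit goal.

\subsection{The loop game}
A \emph{loop} at a marking $m$ is a connected set $\Gamma\subseteq T_e$ such
that some word with alphabet exactly $\Gamma$ leads from $m$ to $m$. It is
then a loop at every $m'\sim_\Gamma m$.

The \emph{loop game} is a game of perfect information between Eve, who plays
for the user, and Adam. A \emph{position} is a pair $(m,D)$, where $m$ is a
reachable marking and $D$ is a laminar family of loops at $m$. Intuitively,
$D$ lists the loops that can be repeated unnoticed. The initial position is
$(m_0,\emptyset)$. There are two kinds of \emph{steps}.
\begin{itemize}
\item \emph{Firing} a transition $t$ with $m[t\rangle m'$ leads to
\[
\bigl(m',\ \{\Delta\in D: t\notin\partial\Delta,\ m\sim_\Delta m'\}\bigr).
\]
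This step \emph{shows} $t$.
\item \emph{Pumping} a loop $\Gamma$ at $m$ leads to
\[
\bigl(m,\ \{\Gamma\}\cup\{\Delta\in D:\Gamma\cap\partial\Delta=\emptyset\}\bigr),
\]
which is a position by~(\ref{eq:conn}). This step \emph{shows} all members of
$\Gamma$.
\end{itemize}
A position $(m,D)$ is \emph{urgent} if $\lambda(U,m)$ is bad for some union
$U$ of members of $D$. Here and below, the empty union is allowed.

A \emph{match} proceeds in rounds. Adam fires transitions of $T_e$ and pumps
loops, possibly none, and may stop at any urgent position. Eve must then fire
a transition of $T_u$, and loses if none is enabled. If Adam is stuck or
never stops, Eve wins.

In a match with infinitely many rounds, let $V$ be the set of transitions
shown infinitely often, and $D_\infty$ the set of loops that belong to all
late families. Adam wins if $\lambda(V\cup U,m)$ is bad for some union $U$ of
members of $D_\infty$, and Eve wins otherwise. Here $m$ is any late marking;
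the choice is irrelevant, since late markings agree outside $P(V)$.

\begin{proposition}\label{prop:solve}
The loop game can be solved in exponential time. If Eve wins, a winning
strategy with memory of exponential size, updated at each step, can be
computed in exponential time.
\end{proposition}
\begin{proof}
There are $2^{|P|+O(n^2)}$ positions. The steps and the urgent positions can
be computed in exponential time from the strongly connected components of the
marking graph restricted to each set of transitions.

The \emph{items} of a step are the transitions it does not show and the loops
in the family after it. There are at most $3n$ of them. We keep a list of
items: at each step, we delete the entries that are not items of the step and
append the new items. Let $j$ be the length of the longest prefix of the old
list from which nothing is deleted.

Call an item \emph{persistent} if it is an item of all late steps, and let
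$J$ be the number of persistent items. They are the members of $T\setminus V$
and of $D_\infty$. Every other entry is eventually deleted, so the persistent
items eventually occupy the first $J$ places. From then on $j\geq J$, and
$j=J$ infinitely often.

At each step, read sets $V$ and $D_\infty$ off the first $j$ entries as if
these were the persistent items. Give the step priority $2j+1$ if this $V$
meets $T_u$ and Adam's condition holds for these sets and the current
marking. Otherwise give it priority $2j$. Eve wins a match with infinitely
many steps exactly when the least priority seen infinitely often is even.

This is a parity game of exponential size $N$ with $d=O(n)$ priorities. It
can be solved, with a memoryless strategy, in time $N^{O(d)}$~\cite{Zie98}.
\qed\end{proof}

\subsection{From controllers to the loop game}
Fix a finite controller, with an automaton as in Lemma~\ref{lem:comm}. We
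consider only states reached by firing sequences. For $A\subseteq T_e$ let
\[
Y_A(\xi)=\{\xi\cdot w:\ w\in A^*\text{ can be fired at }m(\xi),\
m(\xi\cdot w)\sim_A m(\xi)\}.
\]
The relation $\eta\in Y_A(\xi)$ is reflexive and transitive. We call $\xi$
\emph{$A$-saturated} if $\xi\in Y_A(\eta)$ for all $\eta\in Y_A(\xi)$.

\begin{lemma}\label{lem:sat}
\begin{enumerate}
\item[(a)] For every $\xi$ there is a word $w\in A^*$, leading from $m(\xi)$
to $m(\xi)$, such that $\xi\cdot w$ is $A$-saturated.
\item[(b)] Let $\xi$ be $A$-saturated and let $t\notin\partial A$ be enabled
at $m(\xi)$. If $m(\xi\cdot t)\sim_A m(\xi)$, then $\xi\cdot t$ is
$A$-saturated.
\item[(c)] If $\Gamma$ is a loop at $m(\xi)$ and $\xi$ is $\Gamma$-saturated,
then some word $z$ with alphabet exactly $\Gamma$ can be fired at $m(\xi)$
and satisfies $\xi\cdot z=\xi$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By finiteness, $Y_A(\xi)$ contains a terminal class of the preorder. All
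its members are saturated. From any of them, a word over $A$ restores the
marking $m(\xi)$ and stays in the class.

(b) If $t\in A$, then $\xi\cdot t$ is in the terminal class of $\xi$.
Otherwise $t$ is independent of $A$. Every member of $Y_A(\xi\cdot t)$ then
has the form $\xi\cdot tw$ with $\xi\cdot w\in Y_A(\xi)$. Choose $w'\in A^*$
that can be fired after $w$ and has $\xi\cdot ww'=\xi$. Then $w'$ can be
fired after $tw$, and $\xi\cdot tww'=\xi\cdot ww't=\xi\cdot t$.

(c) Fire a cycle with alphabet $\Gamma$, and return to $\xi$ by saturation.
\qed\end{proof}

\begin{proposition}\label{prop:complete}
If there is a winning finite controller, then Eve wins the loop game.
\end{proposition}
\begin{proof}
Eve builds a firing sequence $\sigma$ of $\Sigma^K$ satisfying (i). She keeps
the following invariant: at position $(m,D)$, the state $\xi$ reached by
$\sigma$ has marking $m$ and is $\Delta$-saturated for every $\Delta\in D$.

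When a transition is fired, she appends it to $\sigma$. The invariant is
preserved by Lemma~\ref{lem:sat}(b). When $\Gamma$ is pumped, she appends a
cycle with alphabet $\Gamma$, followed by a word given by
Lemma~\ref{lem:sat}(a) for $\Gamma$. Any other loop $\Delta$ of the new
family contains $\Gamma$ or is independent of it. In both cases, all markings
along the appended cycles are $\sim_\Delta$-equivalent, so
$\Delta$-saturation is preserved by Lemma~\ref{lem:sat}(b).

Suppose that Adam stops at $(m,D)$, and let $U$ be a union of members of $D$
with $\lambda(U,m)$ bad. Concatenating words from Lemma~\ref{lem:sat}(c), we
get a word $z$ with alphabet $U$ and $\xi\cdot z=\xi$. The sequence
$\sigma z^\omega$, which is $\sigma$ if $U=\emptyset$, has limit
$\lambda(U,m)$. If the controller offered nothing at $\xi$, this sequence
would satisfy (i) and (iii), which is impossible. So some $(c,\kappa)$ is
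offered. Eve fires $c$ and appends $(c,\kappa)$.

Consider a match with infinitely many rounds. The recurrent set of the
resulting sequence is $V$. Let $U$ be a union of members of $D_\infty$. Just
before each late user transition, insert a word with alphabet $U$ that fixes
the current state, again by Lemma~\ref{lem:sat}(c). The states at which the
user moves are unchanged, so the new sequence satisfies (i), and (iii) holds
trivially. Its limit is $\lambda(V\cup U,m)$, which is therefore not bad.
\qed\end{proof}

\begin{example}\label{ex:two}
In Example~\ref{ex:one}, let Adam pump $\Gamma=\{a,a',b,b'\}$ and then
$\Gamma'=\{b,b'\}$, and make no further steps. Both loops stay in the family.
From then on every position is urgent, because $\lambda(\Gamma,m)$ is bad. If
$x\in V$, Adam wins with $U=\Gamma'$, and otherwise with $U=\Gamma$. Hence no
finite controller wins.
\end{example}

\subsection{Snapshots}
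For the converse, a controller must translate what it sees into steps of
Adam. It does not know which transitions were fired between two of its moves.
We now define the information from which it will construct a substitute. Tags
are ignored throughout this subsection.

For each ordered pair $(b,b')$ of distinct dependent transitions, we
introduce a \emph{box} from $b$ to $b'$. It holds a subset of
$T\times\{0,\dots,n\}$ and is initially empty. When $b$ fires, it collects
the union $M$ of its incoming boxes, empties them, and adds
\[
\{(b,0)\}\cup\{(a,j+1):(a,j)\in M,\ j<n\}
\]
to each of its outgoing boxes. This occurrence of $b$ \emph{reports} $a$ if
$M$ contains a pair $(a,j)$.

A \emph{store} is a marking together with the contents of the boxes. A
transition tests and changes only its own places and boxes, and independent
transitions share neither places nor boxes.

\begin{lemma}\label{lem:report}
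Consider an infinite firing sequence with recurrent set $R$.
\begin{enumerate}
\item[(a)] A transition $a\notin R$ is reported only finitely often.
\item[(b)] If $a\neq c$ lie in the same component of $R$, then infinitely
many occurrences of $c$ report $a$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The pair $(a,0)$ is written finitely often. A pair that is written
finitely often is collected finitely often, since collecting empties the box.
The pair $(a,j+1)$ is written only when $(a,j)$ is collected. The claim
follows by induction on $j\leq n$.

(b) Take a simple path $a=b_0,\dots,b_l=c$ in the component. By induction on
$j<l$, the pair $(a,j)$ is written infinitely often to the box from $b_j$ to
$b_{j+1}$, and is collected from it infinitely often.
\qed\end{proof}

Given a finite firing sequence and transitions $d\neq a$, write $d\prec a$ if
$a$ has occurred and every occurrence of $d$ causally precedes the last
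occurrence of $a$. The \emph{snapshot} of the sequence consists of its store,
the set of transitions that have occurred, and the relation $\prec$.

Equivalent sequences have the same snapshot. Moreover, snapshots are computed
by a finite automaton of exponential size. Indeed, after $c$ fires, no
relation $c\prec a$ holds. The relation $d\prec c$ holds exactly when $d$ has
not occurred, or $d$ is dependent on $c$, or $d\prec b$ held before for some
$b$ dependent on $c$. The other pairs are unchanged.

\begin{definition}
An \emph{island} of a snapshot is a connected set $\Gamma\subseteq T$ such
that $d\prec a$ for all $d\in\partial\Gamma$ and all $a\in\Gamma$.
\end{definition}

\begin{lemma}\label{lem:island}
The islands of a snapshot form a laminar family that covers $T$. Moreover, in
an infinite firing sequence with recurrent set $R$:
\begin{enumerate}
\item[(a)] each component of $R$ is an island at all late prefixes, and, if
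it is contained in $T_e$, a loop at all late markings;
\item[(b)] if $\Gamma\not\subseteq R$ is an island at infinitely many
prefixes, then $\partial\Gamma\cap R=\emptyset$ and $\Gamma$ is an island at
all late prefixes.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that two islands $\Gamma,\Gamma'$ are neither nested nor independent.
By~(\ref{eq:conn}) there are $d\in\Gamma\cap\partial\Gamma'$ and
$d'\in\Gamma'\cap\partial\Gamma$. Then $d\prec d'$ and $d'\prec d$, which is
impossible. The components of $T$ have empty boundary, so they are islands
and cover $T$.

For the rest, note that once $d$ has ceased to occur, a relation $d\prec a$
that holds continues to hold.

(a) Let $\Gamma$ be a component of $R$, $a\in\Gamma$ and
$d\in\partial\Gamma$. Then $d\notin R$. Take a path in $\Gamma$ from a
transition dependent on $d$ to $a$. After $d$ has ceased to occur, the
transitions of this path occur in order, as a subsequence. From then on
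$d\prec a$.

Every late marking $m$ is visited infinitely often. So some factor with
alphabet exactly $R$ leads from $m$ to $m$. Since $\Gamma$ is independent of
$R\setminus\Gamma$, the projection of this factor on $\Gamma$ also leads from
$m$ to $m$.

(b) Take $a\in\Gamma\setminus R$. For $d\in\partial\Gamma\cap R$, the
relation $d\prec a$ would fail at all late prefixes. Hence
$\partial\Gamma\cap R=\emptyset$. Once the boundary has ceased to occur,
$\Gamma$ becomes an island and remains one.
\qed\end{proof}

The next lemma lets a controller explain a change of store by recurrent
transitions only, without knowing which transitions these are.

\begin{lemma}\label{lem:word}
Let $I$ be a laminar family covering $T$, and let the store $q'$ be reachable
from the store $q$ by a word over $T_e$. Then there is a word
$w(q,q',I)\in T_e^*$ from $q$ to $q'$ with the following property. If a union
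$R$ of members of $I$ contains the alphabet of some word in $T_e^*$ from $q$
to $q'$, then $R$ contains the alphabet of $w(q,q',I)$.
\end{lemma}
\begin{proof}
Among the unions of members of $I$ that contain the alphabet of such a word,
choose one, $A$, of least cardinality. Let $w=w(q,q',I)$ be a corresponding
word. Let $R$ be another such union, with word $v$.

Let $C_1,\dots,C_r$ be the maximal sets among the members of $I$ that are
contained in $A$ or in $R$. They are pairwise independent and cover
$A\cup R$. Hence the projections of $w$ and of $v$ on $C_j$ can both be fired
from $q$. They have the same effect: they give the places and boxes of $C_j$
their values in $q'$.

Take the projection of $v$ if $C_j\subseteq A$, and that of $w$ otherwise.
The concatenation of these $r$ words leads from $q$ to $q'$, and its alphabet
is contained in $A\cap R$. By laminarity, $A\cap R$ is a union of members of
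$I$. The choice of $A$ gives $A\subseteq R$.
\qed\end{proof}

\subsection{From the loop game to controllers}
\begin{proposition}\label{prop:sound}
If Eve wins the loop game, then a winning finite controller with
exponentially many tags and states can be computed in exponential time.
\end{proposition}
\begin{proof}
Fix a strategy for Eve from Proposition~\ref{prop:solve}. A \emph{record} is
a pair $(q,\pi)$, where $q$ is a store and $\pi$ is a position together with
a state of Eve's memory. Number the records from $0$ to $K-1$, giving $0$ to
the initial one. The \emph{current record} of a firing sequence of $\Sigma^K$
is the one whose number is the sum of all tags, modulo $K$. It is the same
for equivalent sequences, and the user can set it to any value by the choice
of a tag.

\smallskip\noindent\emph{The controller.}
Let $(q,\pi)$ be the current record. Let the current snapshot have store
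$q'$, marking $m'$ and family of islands $I$. The controller simulates the
following \emph{script} for Adam, starting from $\pi$.
\begin{enumerate}
\item Fire the letters of $w(q,q',I)$.
\item Go through the islands that are loops at $m'$, in a fixed order of
non-increasing size. Pump each one that is not in the family when its turn
comes.
\end{enumerate}
If the resulting position is urgent, let $c$ be Eve's answer when Adam stops
there, and let it lead to $\pi'$. The controller offers $c$, with the tag
that changes the record to $(q'\cdot c,\pi')$. If the position is not urgent,
or if some of these objects are undefined, it offers nothing.

The offer depends only on the record and the snapshot, so this is a finite
controller of exponential size. Each word $w(q,q',I)$ is found by at most
$2^n$ searches in the graph of stores. The whole construction therefore takes
exponential time.

Along a sequence satisfying (i), the current record $(q,\pi)$ has two
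properties, by induction. First, $q$ is the store just after the last user
transition, or the initial store if there is none. Second, $\pi$ is reached
by a match that follows Eve's strategy. So the script is always defined, and
Eve has an answer whenever it ends in an urgent position.

By laminarity and~(\ref{eq:conn}), pumping an island never removes an island
of at least the same size. Hence:
\begin{equation}\label{eq:all}
\text{after the script, every island that is a loop at $m'$ is in the family.}
\end{equation}
Now let $\sigma$ satisfy (i) and (iii), and let $R$ be its recurrent set. We
show that its limit is not bad.

\smallskip\noindent\emph{Finitely many user moves.}
Here $R\subseteq T_e$. By Lemma~\ref{lem:island}(a) and~(\ref{eq:all}), at
every late prefix the script ends in a position $(m',D)$ in which $R$ is a
union of members of $D$. This also holds if $\sigma$ is finite, since then
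$R=\emptyset$. If the limit $\lambda(R,m')$ were bad, all these positions
would be urgent. The controller would then offer a transition at all late
prefixes, contrary to (iii).

\smallskip\noindent\emph{Infinitely many user moves.}
Erase the tags and write $\sigma=v_1c_1v_2c_2\cdots$, with $v_i\in T_e^*$ and
$c_i\in T_u$. The scripts computed just before $c_1,c_2,\dots$, together with
these answers, form a match that follows Eve's strategy. Let $V$ and
$D_\infty$ refer to this match. Its firing steps spell a firing sequence
\[
\sigma'=w_1c_1w_2c_2\cdots
\]
which has the same store as $\sigma$ just before each $c_i$. We prove four
claims.

\emph{Claim 1: all late letters of $\sigma'$ are in $R$.}
For late $i$ we have $c_i\in R$ and $v_i\in R^*$, and $R$ is a union of
islands by Lemma~\ref{lem:island}(a). Lemma~\ref{lem:word} gives
$w_i\in R^*$.

It follows that
\begin{equation}\label{eq:stay}
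\text{if $\partial\Gamma\cap R=\emptyset$, no late firing step removes
$\Gamma$ from the family.}
\end{equation}
Indeed, no late letter of $\sigma'$ is in $\partial\Gamma$. So the marking of
$P(\Gamma)$ is eventually changed only by transitions of $\Gamma$, and it can
then leave a class of $\sim_\Gamma$ only finitely often.

\emph{Claim 2: $V\subseteq R$.}
Otherwise, by Claim~1, some loop $\Gamma\not\subseteq R$ is pumped infinitely
often. Choose such a $\Gamma$ maximal under inclusion. By
Lemma~\ref{lem:island}(b), $\partial\Gamma\cap R=\emptyset$ and $\Gamma$ is
an island in every late script. By laminarity, a late pumping step can remove
$\Gamma$ only if it pumps a strict superset of $\Gamma$. By maximality this
happens finitely often. Together with~(\ref{eq:stay}), this shows that
$\Gamma$ eventually stays in the family. But then the scripts stop pumping
it, a contradiction.

\emph{Claim 3: a component of $R$ that contains a user transition $c$ is
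contained in $V$.}
Clearly $c\in V$. Let $a\neq c$ be in the component. By
Lemma~\ref{lem:report}(b), infinitely many occurrences of $c$ report $a$ in
$\sigma$. What $c_i$ reports depends only on the store before it, so the same
holds in $\sigma'$. By Lemma~\ref{lem:report}(a), applied to $\sigma'$, the
transition $a$ is recurrent in $\sigma'$. Hence $a\in V$.

\emph{Claim 4: a component $\Gamma\subseteq T_e$ of $R$ belongs to
$D_\infty$.}
It is in the family after every late script, by Lemma~\ref{lem:island}(a)
and~(\ref{eq:all}). Since $\partial\Gamma\cap R=\emptyset$, no late firing
step removes it, by~(\ref{eq:stay}). No late pumping step removes it, by
Claim~2.

By Claims 2--4, $R=V\cup U$ for a union $U$ of members of $D_\infty$. If $m$
is the marking before a late $c_i$, the limit of $\sigma$ is thus
$\lambda(V\cup U,m)$. It is not bad, because Eve wins the match.
\qed\end{proof}

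\subsection{Existence of finite controllers}
\begin{theorem}\label{th:main}
Consider a contact-free elementary net system with one user and a limit goal.
A winning finite controller exists if, and only if, Eve wins the loop game.
Deciding this is EXPTIME-complete, and hardness holds already for distributed
systems. If a winning finite controller exists, one of exponential size can
be computed in exponential time.
\end{theorem}
\begin{proof}
By Propositions~\ref{prop:solve}--\ref{prop:sound}, only hardness remains. We
reduce from acceptance by alternating Turing machines with polynomial space
whose computations all halt~\cite{CKS81}.

Use a place for each pair of a cell and a symbol, and a control token whose
place gives the state and the head position. A transition of the environment
consumes the control token and the scanned symbol, and marks a place that
records both. If the state is not halting, this place has one output
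transition for each applicable instruction, which produces the new symbol and
the new control token. These transitions belong to the user if the state is
existential, and to the environment otherwise. In an accepting state, the
environment moves the token to a place $\mathit{acc}$.

The net is distributed and contact-free, and all its firing sequences are
finite. Take the goal $\FG\mathit{acc}$. If the machine accepts, the user
wins with a strategy that depends only on the marking. Otherwise no strategy
wins.
\qed\end{proof}

\begin{corollary}\label{cor:bl}
In the setting of Theorem~\ref{th:main}, suppose that no non-empty word over
$T_e$ leads from a reachable marking to itself. If some history strategy
wins, then some finite controller wins.
\end{corollary}
\begin{proof}
There are no loops, so the family in every position is empty. The proof of
Proposition~\ref{prop:complete} then makes no use of Lemmas~\ref{lem:comm}
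and~\ref{lem:sat}, and it applies to any history strategy.
Proposition~\ref{prop:sound} gives the controller.
\qed\end{proof}

We now pass to general goals. A \emph{regular run goal} is a set of runs
whose linearizations form a regular language of finite and infinite words,
given by automata. Examples are reaching a place, avoiding a place, marking a
place infinitely often, and all Boolean combinations of these.

A deterministic \emph{asynchronous cellular automaton} has one cell with
finitely many values for each $t\in T$. An occurrence of $t$ overwrites the
cell of $t$ with a function of the cells of the transitions dependent on $t$.
We use the theorem of Diekert and Muscholl~\cite{DM94}: every regular run
goal is accepted by such an automaton with a Muller condition. This means
that acceptance depends only on the recurrent transitions and on the values
that each cell holds infinitely often, a final value counting as such. The
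automaton can be found effectively, for instance by enumeration, since
equality of the languages of linearizations is decidable.

\begin{theorem}\label{th:regular}
Given a contact-free elementary net system with one user and a regular run
goal, it is decidable whether a winning finite controller exists. If so, one
can be computed.
\end{theorem}
\begin{proof}
We build the cellular automaton into the net. The new places are triples
$(p,i,d)$, where $p\in P$, the bit $i$ tells whether $p$ is marked, and $d$
lists the values of the cells of the transitions adjacent to $p$.

A transition $t$ has one version for each choice of lists $d_p$,
$p\in\pre t\cup\post t$, that agree on common cells. This version has the
same owner as $t$. It consumes $(p,1,d_p)$ for $p\in\pre t$ and $(p,0,d_p)$
for $p\in\post t$. It produces the same triples with the bit reversed and the
cell of $t$ updated. The initial marking encodes $m_0$ and the initial values
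of the cells. Exactly one triple is marked for each $p$, so the new system is
contact-free.

Each firing sequence of $\Sigma$ has a unique lift, and finite automata
translate between the two letter by letter. Two consecutive transitions are
independent exactly when their lifts are, and exchanging independent ones
does not change their versions. So the translation preserves equivalence in
both directions. It preserves deadlocks. It also preserves condition (ii),
because a transition that stays enabled has no dependent transition firing,
and so keeps the same enabled version. Hence finite controllers and their
plays correspond in the two systems.

Finally, the limit of the lift determines acceptance. If $t$ is recurrent,
the recurrent values of its cell are those written by its recurrent versions.
Otherwise, take a place $p$ adjacent to $t$. The final value of the cell
appears either in a triple for $p$ that stays marked, or in one consumed by a
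recurrent version of some transition. So the goal becomes a limit goal, and
Theorem~\ref{th:main} applies.
\qed\end{proof}

The same construction shows how to implement a controller. By Zielonka's
theorem~\cite{Zie87,CMZ93}, every finite-state function of words that is
constant on equivalence classes can be read off the cells of a deterministic
asynchronous cellular automaton. Building this automaton into $\Sigma^K$
gives a finite net on which the controller is memoryless. The controller is
then a set of guards on the user's transitions.

\section{Finite-state strategies without tags}\label{s:undec}
In Proposition~\ref{prop:sound}, tags were used only to store the record. We
now show that decidability depends on them.

\begin{theorem}\label{th:undec}
It is undecidable whether a distributed contact-free elementary net system
with one user and a limit goal has a winning finite-state cut strategy. This
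holds even for instances in which the environment has no cycle of its own,
and which have a winning cut strategy, a winning finite-state history
strategy and a winning finite controller.
\end{theorem}
\begin{proof}
An instance of the modified Post correspondence problem consists of two
morphisms $g,h:\{1,\dots,r\}^*\to X^*$, where $X$ contains no index. An
\emph{index word} is a word in $1\{2,\dots,r\}^*$. An index word $w$ is a
\emph{solution} if $g(w)=h(w)$, and a \emph{partial solution} if one of
$g(w),h(w)$ is a prefix of the other.

In the standard reduction from deterministic Turing
machines~\cite[Sect.~5.2]{Sip12}, partial solutions follow the computation of
the machine. If the machine accepts, there is a solution. If it halts and
rejects, there is no solution, and there are only finitely many partial
solutions. No decidable set separates the accepting machines from the
rejecting ones. So it suffices to construct a game that has a winning
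finite-state cut strategy in the rejecting case and has none in the accepting
case.

\smallskip\noindent\emph{Three components.}
Let $W_\cB$ consist of the words $i_1g(i_1)\cdots i_lg(i_l)\$$, where
$i_1\cdots i_l$ is an index word. Define $W_\cC$ in the same way from $h$.
Let $\varphi_1$ erase the letters of $X$, and let $\varphi_2$ erase the
indices. Both keep the end marker $\$$.

Component $\cA$ has states $(e,j)\in\{0,1\}\times\{1,2\}$ and starts at
$(0,2)$. We call $j$ the \emph{mode}. A step reverses $e$ and chooses any new
mode.

Components $\cB$ and $\cC$ are finite deterministic automata that spell the
prefixes of words of $W_\cB$ and $W_\cC$, one letter per step. For both $j=1$
and $j=2$, their states record the parity of the length and the last letter,
if any, of the $\varphi_j$-image of the word spelled so far. The state of
$\cB$ also has a bit $e'$, initially $0$.

When both have spelled $\$$, there are two \emph{joint steps}, which count as
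steps of $\cB$. Each resets $\cC$ and reverses $e'$. The step \emph{next}
resets the rest of the state of $\cB$. The step \emph{ask} sends $\cB$ to a
waiting state, from which one more step resets it, keeping $e'$. Every step
changes the state of each component that takes part in it.

For a triple $s$ of states, define $\mathit{turn}(s)$ by the first rule that
applies.
\begin{enumerate}
\item If $\cB$ is waiting, it is $\cB$.
\item If $e=e'$, it is $\cA$.
\item Compare the data of $\cB$ and $\cC$ for the current mode. If the
parities differ, it is $\cC$. If the parities and the last letters agree, it
is $\cB$. Otherwise it is undefined, and $s$ is a \emph{mismatch}.
\end{enumerate}
Suppose that steps are taken in turn. Then $\cA$ chooses a mode $j$, after
which $\cB$ and $\cC$ alternately extend their $\varphi_j$-images by one
letter. Unless there is a mismatch, the component whose turn it is has a
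step. A completed \emph{block} consists of the choice of $j$, two words
$\beta\in W_\cB$ and $\gamma\in W_\cC$ with
$\varphi_j(\beta)=\varphi_j(\gamma)$, and a joint step. Every such block can
be played.

\smallskip\noindent\emph{The net.}
There is a place for each state of each component. There are also places
$\mathit{idle}_Z$ and $\mathit{ready}_Z$ for $Z\in\{\cA,\cB,\cC\}$, and
places $\mathit{query}$, $\mathit{win}$ and $\mathit{lose}$. The initial
states and the idle places are marked.

The user has transitions $\mathit{go}_Z$ from $\mathit{idle}_Z$ to
$\mathit{ready}_Z$, and two \emph{answers} $x,y$ from $\mathit{query}$ to
$\mathit{ready}_\cB$. The environment has the following transitions.
\begin{itemize}
\item Each step of $Z$ consumes $\mathit{ready}_Z$, changes the states
involved, and produces $\mathit{idle}_Z$. An \emph{ask} step produces
$\mathit{query}$ instead of $\mathit{idle}_\cB$.
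\item For each triple $s$ and each $Z$ that is not $\mathit{turn}(s)$, a
\emph{penalty} consumes $\mathit{ready}_Z$ and the three places of $s$, and
produces $\mathit{lose}$.
\item For each mismatch $s$, a transition consumes the three places of $s$
and produces $\mathit{win}$.
\end{itemize}
The system is distributed and contact-free. Every transition of the
environment consumes a ready token or removes all state tokens, so the
environment has no cycle. Write $\GF a$ for the disjunction of $\GF t$ over
the steps $t$ of $\cA$ that choose mode $1$. The goal is
\[
\lnot\FG\mathit{lose}\ \land\
\bigl((\GF x\lor\GF y)\to(\GF x\leftrightarrow\GF a)\bigr).
\]

Call a strategy \emph{obedient} if it behaves as follows. It offers nothing
while a transition of the environment is enabled. Otherwise, if the state
tokens form a triple $s$, it offers one transition that marks
$\mathit{ready}_{\mathit{turn}(s)}$, when there is one. If the state tokens
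are gone, it offers all enabled user transitions.

An obedient strategy never enables a penalty, and a mismatch leads to a
deadlock that satisfies the goal. So it wins provided that
$\GF x\leftrightarrow\GF a$ holds in its plays with infinitely many answers.
The two rules of Example~\ref{ex:one}, with $a$ standing for a choice of mode
$1$, give a winning finite-state history strategy and a winning cut strategy.
Corollary~\ref{cor:bl} gives a winning finite controller.

\smallskip\noindent\emph{The rejecting case.}
Let $\ell$ exceed the length of every partial solution. Say that a pair
$(\beta,\gamma)$ \emph{passes} if $\varphi_1(\beta)$ and $\varphi_1(\gamma)$
are equal after truncation to at most $\ell$ letters. The pair of every block
of mode $1$ passes.

In a block of mode $2$, we have $\varphi_1(\beta)=w\$$ and
$\varphi_1(\gamma)=w'\$$ with $g(w)=h(w')$. If the pair passed, then either
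$w=w'$ would be a solution, or $w$ and $w'$ would have a common prefix of
length $\ell$, which would be a partial solution. Both are impossible.

Take the obedient strategy that answers $x$ exactly when some pair completed
since the previous answer has passed. It is finite-state, and it wins because
the pairs that pass are those of mode $1$. Its answer depends only on two
subsequences: the steps of $\cB$ together with the answers, and the steps in
which $\cC$ takes part. In each of them consecutive occurrences share a
place, so both are the same in equivalent firing sequences. Hence this is a
cut strategy.

\smallskip\noindent\emph{The accepting case.}
A solution gives a pair $(\beta,\gamma)$ that can be played in both modes.
Suppose that $f$ is a winning finite-state cut strategy, with an automaton as
in Lemma~\ref{lem:comm}.

Consider a finite sequence satisfying (i) in which all steps were taken in
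turn, and which ends at a triple $s$ that is not a mismatch, with no ready
place marked. No transition of the environment is enabled. So $f$ must offer
something, since otherwise the play ends outside a deadlock. Moreover,
everything it offers marks $\mathit{ready}_{\mathit{turn}(s)}$. Otherwise a
penalty could follow, and the sequence would extend to a lost play.

Consequently, for every infinite sequence of modes and of joint steps, there
is a consistent play that uses $(\beta,\gamma)$ in all blocks. In this play
we take the answer $x$ whenever it is offered, and $y$ otherwise.

The \emph{$\cA$-part} of such a play consists of the occurrences of
$\mathit{go}_\cA$ and of the steps of $\cA$. These transitions are
independent of all others in the play. Let $u$ be the $\cA$-part of two
blocks with modes $1,2$, and $v$ that of two blocks with modes $2,2$,
starting from $(0,2)$. Both return to $(0,2)$. Choose $N\geq1$ such that the
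$N$-th power of every word acts idempotently on the automaton, and put
\[
z=(uv^N)^N,\qquad z'=v^{N(N+1)}.
\]
Both words correspond to $2N(N+1)$ blocks, and both $zz$ and $zz'$ act on the
automaton as $z$ does.

Compare the two plays with $\cA$-parts $zzz\cdots$ and $zz'z'\cdots$, in
which \emph{ask} ends every $2N(N+1)$-th block and \emph{next} ends the
others. We show by induction that they contain the same answers. Before the
$i$-th answer, each play is equivalent to its $\cA$-part followed by the
rest. The two $\cA$-parts act on the automaton in the same way. The two rests
are equivalent: the earlier answers agree, and between joint steps the
transitions of $\cB$ are independent of those of $\cC$, so the mode affects
only their interleaving. Thus the automaton is in the same state, and the
$i$-th answers agree.

Both plays contain infinitely many answers and agree on $\GF x$. Only the
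first satisfies $\GF a$. So one of them is lost, a contradiction.
\qed\end{proof}

\section{Related works and conclusions}\label{s:last}
For one user and regular goals on runs, finite-state synthesis on the
unfolding is decidable when the user can tag its moves, and undecidable when
it cannot. Example~\ref{ex:two} and the accepting case of
Theorem~\ref{th:undec} also show that finite-state cut strategies, finite
controllers and unrestricted cut strategies win different sets of games.

The game is taken from~\cite{ABP21}. Its authors later studied memoryless
strategies under partial observability~\cite{ABP22}. With
Stramare~\cite{ABPS22}, they used regions to decide whether a given strategy
can be implemented by adding places to the net. Here the strategy is not
given, and no bound on its memory is assumed. On the other hand, our
implementations may split transitions and use guards, as in the extended nets
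that Peled and Schewe use to control invariants~\cite{PS11}.

In Petri games and in the control of Zielonka automata, each decision depends
only on its causal past. Synthesis is then decidable for particular classes,
such as a single environment token~\cite{FO17}, a single system
token~\cite{FG17}, or acyclic architectures~\cite{MW14}. It is undecidable in
general~\cite{FGHO22,Gim22}. Finite controllers keep the distributed memory
of those models but let decisions read the global state.
Theorem~\ref{th:regular} shows that in this setting no restriction on the
architecture is needed.

Several tools come from earlier work. The list in
Proposition~\ref{prop:solve} is a latest appearance record~\cite{GH82},
ordered by age as in Piterman's construction~\cite{Pit07}. Comparing the last
occurrences of actions is a standard device for asynchronous
automata~\cite{Zie87,CMZ93,MS97}. Laminar families of connected sets are
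essentially the tubings of Carr and Devadoss~\cite{CD06}. The proof of
Theorem~\ref{th:undec} embeds in a game the problem of separating two
rational relations by a recognizable one, which is known to be undecidable
(see~\cite{BFM23}). Tripakis uses Post's problem in a related way for
decentralized observation~\cite{Tri04}. To our knowledge, the loop game and
its equivalence with finite controllers are new.

Three limits of the results should be noted. First, we treat one user.
Several cooperating users can be merged into one if fairness is owed to the
team, but~\cite{ABP21} owes it to each user separately, and our positive
results do not cover that variant. Second, our goals are properties of runs.
A formula that asks for two places to be marked at the same moment can depend
on the interleaving, and is then not covered. Third, as in~\cite{ABP21}, the
user reads the global state and moves in one atomic step.

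The controllers that we construct use exponentially many tags, while one tag
gives an undecidable problem. We do not know what happens when the number of
tags is fixed to a value greater than one.

\end{document}
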